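# The Tradeoff between Calls and Examples in Boosting Simple Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors, how many examples a boosting algorithm needs when it may call a $\gamma$-weak learner only $T$ times. Suppose that any $k$ base hypotheses cut the domain into at most $2k^d$ regions, as they do when the dual VC dimension is $d$. For fixed $d\ge2$ and $T$ above roughly $1/\gamma$, error $\epsilon$ takes $\tilde\Theta\big(((\gamma^2T)^{-d}+\gamma^{-2d/(d+1)})/\epsilon\big)$ examples. The upper bound is attained by a polynomial-time algorithm that reweights pairs of examples. The lower bound holds for every aggregation rule, and it shows that the $\gamma^{-d}$ sample size in the $\tilde O(1/\gamma)$-call algorithm of Alon, Gonen, Hazan and Moran is necessary. For classes of VC dimension $V\ge8/\kappa$, reducing the number of calls to $\gamma^{-2+\kappa}$ raises the sample size to $\gamma^{-\Theta(\kappa2^V)}$.

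## 1 Introduction

Boosting turns a weak learner, whose hypotheses have correlation only $\gamma$ with the labels, into an accurate classifier. It spends two resources: labeled examples and calls to the weak learner. For a base class of VC dimension $V$, AdaBoost reaches constant error with $\tilde O(V/\gamma^2)$ examples and $O(1/\gamma^2)$ calls [17]. Freund [8] proved that this many calls are necessary in general.

The base classes used in practice are simple, whereas the VC dimension of Freund's class grows as $\gamma\to0$. Alon, Gonen, Hazan and Moran [1] exploited this difference. For classes of bounded VC dimension, their Graph Separation Boosting makes only $\tilde O(1/\gamma)$ calls and combines the answers by a rule more complex than a majority vote. Their sample bound, however, contains a term $\gamma^{-d^*}$, where the dual VC dimension $d^*$ can be as large as $2^{V+1}-1$.

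Alon et al. describe this bound as pessimistic, and their algorithm leaves the aggregation rule unspecified. To our knowledge, it has remained open whether a better rule or algorithm avoids the exponential cost, and how many examples are needed between $1/\gamma$ and $1/\gamma^2$ calls. We answer both questions.

### 1.1 Our results

Call a base class *$d$-simple* if any $k$ of its members produce at most $2k^d$ sign patterns on the domain. Let $\mathcal E_d(m,T,\gamma)$ be the smallest error that a booster can guarantee for all such classes with $m$ examples and $T$ calls.

In Sections 2 and 3, we introduce and analyze *local votes*, which cluster instances by their vectors of weak predictions and apply a separate threshold in each cluster. In Section 4, we give an algorithm that learns a local vote. In Section 5, we prove matching lower bounds. For fixed $d\ge2$, small $\gamma$ and $T\ge8\ln(2m)/\gamma$, we obtain

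$$
\mathcal E_d(m,T,\gamma)=\tilde\Theta\left(\min\left\{1,\ \frac{(\gamma^2T)^{-d}+\gamma^{-2d/(d+1)}}{m}\right\}\right).\tag{1}
$$

Here $\tilde\Theta$ hides constants and powers of $\ln m$ and $\ln(1/\gamma)$ that depend only on $d$. When $T\le1/(256\gamma)$, no sample size guarantees error below $1/8$.

**Calls against examples.** Let $T^*(m)$ be the least number of calls that guarantees error $1/10$. Throughout the range $\gamma^{-2d/(d+1)}\ln^2(1/\gamma)\le m\le\gamma^{-d}$, we determine it up to one logarithm:

$$
\Omega_d\left(\frac1{\gamma^2m^{1/d}}\right)\le T^*(m)\le O_d\left(\frac{\ln(1/\gamma)}{\gamma^2m^{1/d}}\right).\tag{2}
$$

For instance, $\tilde O(\gamma^{-2+2/d})$ calls suffice with the classical budget of $\gamma^{-2}$ examples. Weighted majority votes need $\tilde\Omega(\gamma^{-2+2/(d+1)})$ calls with any number of examples, already for halfspaces in $\mathbb R^d$ [1].

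**Dependence on the dimension.** A booster making $\tilde O(1/\gamma)$ calls needs $\tilde\Omega(\gamma^{-d^*})$ examples, so the exponent in [1] is exactly right. In terms of the VC dimension, the cost is doubly exponential. For fixed $\kappa\in(0,1)$ and $V\ge8/\kappa$, the sample size needed with $\gamma^{-2+\kappa}$ calls lies between $\Omega(\gamma^{-\kappa2^{V-1}})$ and $O(\gamma^{-\kappa2^{V+1}})$. Hence no black-box booster with $\operatorname{poly}(V,1/\gamma)$ examples improves on Freund's exponent.

### 1.2 Additional related work

The optimal sample complexity without a limit on calls is governed by the $\gamma$-VC dimension introduced in [1]. Da Cunha, Larsen and Zou [6] attain it, up to a constant rescaling of $\gamma$, by running AdaBoost for $O(\gamma^{-2}\ln m)$ rounds on several subsamples. The lower bound in the second term of (1) follows from the $\gamma$-VC dimension of halfspaces [1] and is not new. Our contribution is the dependence on $T$. Prairie and Tan [16] save calls under a different assumption, closure of the target class under XOR.

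Weights on pairs of examples appear in RankBoost [9], and the goal of separating oppositely labeled pairs is from [1]. Our update and its second-order analysis follow the Prod algorithm of Cesa-Bianchi, Mansour and Stoltz [5]. Gottlieb, Kontorovich and Nisnevitch [10] compress samples to metric nets for nearest-neighbor classification. We use the second-order term of Prod as the metric for such a net.

Noisy copies of a random target underlie the lower bounds in [8, 12, 14], which need a growing VC dimension to reach $\gamma^{-2}$. We make the copies sparse and place them on norm graphs [13] and related incidence structures. Alon, Moran and Yehudayoff [2] used subsets of incidence structures in a similar way to produce many classes of small VC dimension.

## 2 Black-Box Boosting and Local Votes

Let $S=((x_i,y_i))_{i=1}^m$ be drawn i.i.d. from a distribution on $\mathcal X\times\{\pm1\}$. We make the usual measurability assumptions. A *$\gamma$-task* is a triple $(\mathcal B,\mathcal D,\mathcal W)$, where

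- $\mathcal B\subseteq\{\pm1\}^{\mathcal X}$ is the base class;
- $\mathcal D$ is the data distribution, which is *$\gamma$-realizable*: almost surely, for every distribution $p$ on $S$, some $h\in\mathcal B$ has $\operatorname{corr}_p(h):=\sum_ip(i)y_ih(x_i)\ge\gamma$;
- $\mathcal W$ is the weak learner. Given $p$, it returns $h\in\mathcal B$ with $\mathbb E[\operatorname{corr}_p(h)]\ge\gamma$, conditionally on the past.

An *$(m,T)$-booster* receives $S$, makes at most $T$ adaptive calls to $\mathcal W$, and outputs any classifier $g$. Its error is $\operatorname{err}(g)=\Pr_{\mathcal D}[g(x)\ne y]$. It may be randomized and may evaluate the returned hypotheses anywhere, but it has no other access to $\mathcal B$.

The *optimal error* of a family of base classes is the infimum of all $\epsilon$ for which some $(m,T)$-booster has error at most $\epsilon$, with probability at least $3/4$, on every $\gamma$-task whose class lies in the family.

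Let $\pi^*(k)$ be the maximum of $|\{(h_1(x),\dots,h_k(x)):x\in\mathcal X\}|$ over $h_1,\dots,h_k\in\mathcal B$. The dual VC dimension $d^*$ is the largest $k$ with $\pi^*(k)=2^k$. For an integer $d\ge2$, the class is $d$-simple if $\pi^*(k)\le2k^d$ for all $k\ge1$, and $\mathcal E_d(m,T,\gamma)$ is the optimal error of the $d$-simple classes.

By Sauer's lemma, every class with $d^*\le d$ is $d$-simple. Assouad [3] proved that $d^*<2^{V+1}$ and $V<2^{d^*+1}$. A $d$-simple class has $2^{d^*}\le2(d^*)^d$ whenever $d^*\ge1$, so its VC dimension is $O_d(1)$.

We now define the aggregation rule. For $\mathbf h=(h_1,\dots,h_T)$, put

$$
\phi(x)=(h_1(x),\dots,h_T(x)),\qquad s(x)=\frac12\sum_{t=1}^Th_t(x),
$$

and let $\operatorname{dist}(x,x')$ be the Hamming distance between $\phi(x)$ and $\phi(x')$. Let $C,U\subseteq\mathcal X$ be finite, with $C$ nonempty. The *cell* of $x$ is the vector of $\phi(C)$ nearest to $\phi(x)$, with ties broken lexicographically. The *local vote* is

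$$
g_{\mathbf h,C,U}(x)=\begin{cases}+1&\text{if some }u\in U\text{ has the same cell as }x\text{ and }s(u)\le s(x),\\-1&\text{otherwise.}\end{cases}
$$

**Note.** Hiding $\mathcal B$ is what makes calls a resource, since a booster that knew $\mathcal B$ could search it without any calls. The algorithm of [1] and the lower bound of [8] are black-box in the same sense.

## 3 Generalization Analysis

In this section, we show that a local vote generalizes if the score $s$ orders *nearby* examples correctly. Let $\mathcal P=\{(i,j):y_i=+1,\ y_j=-1\}$. We call $\mathbf h$ *$r$-separating* for $S$ if

$$
(i,j)\in\mathcal P\ \text{ and }\ \operatorname{dist}(x_i,x_j)<2r\quad\Longrightarrow\quad s(x_i)>s(x_j).
$$

The *fitted local vote* at radius $r>0$ is constructed as follows. Let $C$ be a maximal set of training instances with pairwise distances at least $r$. From each cell that contains a positive training example, put one of lowest score into $U$. If $S$ contains only one label, use the corresponding constant classifier instead.

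**Lemma 1.** *If $\mathbf h$ is $r$-separating for $S$, the fitted local vote makes no mistake on $S$.*

**Proof.** The constant case is immediate, and positive examples are classified correctly by the choice of $U$. By maximality of $C$, every training instance is at distance less than $r$ from its cell. Thus, if a negative example $x_j$ shares a cell with $u\in U$, then $\operatorname{dist}(u,x_j)<2r$. This gives $s(u)>s(x_j)$, so $x_j$ is classified as negative. ∎

Since the points of $C$ are far apart, there cannot be many of them. This leads to the following bound.

**Theorem 1.** *Let $\mathcal B$ be $d$-simple with VC dimension $V$. Fix $T\ge1$, $r\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta/2$ over $S$, for every $r$-separating $\mathbf h\in\mathcal B^T$, the fitted local vote $g$ satisfies*

$$
\operatorname{err}(g)\le\frac3m\left(2K\ln\frac{2em}K+VT\ln(2m+1)+\ln\frac8\delta\right),\tag{3}
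$$

*where $K=\min\{m,\lceil A_d(T/r)^d\rceil\}$ and $A_d$ depends only on $d$.*

**Proof.** We use Haussler's packing lemma.

**Lemma 2** ([11]; [15, Lemma 5.14]). *Suppose that a subset of $\{\pm1\}^T$ has at most $2k^d$ distinct projections on any $k$ coordinates, for every $k\ge1$. If its pairwise Hamming distances are at least $r$, where $2\le r\le T$, then it has at most $A_d(T/r)^d$ elements.*

Applying Lemma 2 to $\phi(C)$ gives $|U|\le|C|\le K$. This also holds when $r>T$, because then $|C|=1$.

The rest is the double-sample argument of [4]. For a sample $Z$, let $\mathcal G(Z)$ consist of the two constant classifiers and all $g_{\mathbf h,C,U}$ in which $\mathbf h\in\mathcal B^T$ and $C,U$ are sets of at most $K$ instances of $Z$. The predictions of such a vote on $Z$ are determined by $C$, $U$ and the restriction of $\mathbf h$ to $Z$. When $|Z|=2m$, Sauer's lemma therefore bounds the number of prediction vectors on $Z$ by

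$$
G=2(2m+1)^{VT}(2em/K)^{2K}.
$$

Set $\epsilon=\frac2m\log_2(4G/\delta)$, so that $\epsilon m\ge8$. Suppose that some $g\in\mathcal G(S)$ is consistent with $S$ and has error above $\epsilon$. By the Chernoff bound, with probability at least $1/2$ it makes at least $\epsilon m/2$ mistakes on an independent sample $S'$ of size $m$. It also belongs to $\mathcal G(S\cup S')$.

Now swap the $i$-th examples of $S$ and $S'$ with probability $1/2$, independently for each $i$. This preserves both the joint distribution and the class $\mathcal G(S\cup S')$. For a fixed prediction vector with at least $\epsilon m/2$ mistakes, all of its mistakes land in $S'$ with probability at most $2^{-\epsilon m/2}$.

Hence a consistent $g\in\mathcal G(S)$ with error above $\epsilon$ exists with probability at most $2G\,2^{-\epsilon m/2}=\delta/2$. Lemma 1 and the inequality $2/\ln2<3$ give (3). ∎

**Remark 1.** The cost of the aggregation rule is controlled by the ratio $T/r$. Merely telling opposite examples apart corresponds to a constant radius and to about $T^d$ cells, as in [1]. The goal of the booster should therefore be to make $r$ large.

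## 4 Pairwise Margin Optimization

For $(i,j)\in\mathcal P$, define the *pairwise margin* $\Delta_t(i,j)=\frac12(h_t(x_i)-h_t(x_j))\in\{-1,0,1\}$. Its sum and its sum of squares are the two quantities in the separation condition:

$$
\sum_{t=1}^T\Delta_t(i,j)=s(x_i)-s(x_j),\qquad\sum_{t=1}^T\Delta_t(i,j)^2=\operatorname{dist}(x_i,x_j).\tag{4}
$$

A second-order reweighting controls both at once.

### 4.1 Algorithm for local votes

> **Algorithm 1: Pairwise margin boosting**
>
> **Input:** A sample $S$, a weak learner $\mathcal W$, and parameters $\gamma,\delta,T$.
>
> **Output:** A classifier $g$.
>
> 1. If $S$ contains only one label, return that constant.
> 2. Set $L=\ln(m^2/\delta)$, $\eta=2L/(\gamma T)$, and $w_0(i,j)=1$ for all $(i,j)\in\mathcal P$.
> 3. For $t=1,\dots,T$:
>    - Let $p_t$ be the distribution of a uniformly chosen endpoint of a pair drawn in proportion to $w_{t-1}$.
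>    - Obtain $h_t=\mathcal W(p_t)$.
>    - Set $w_t(i,j)=w_{t-1}(i,j)\,(1-\eta\Delta_t(i,j))$ for all $(i,j)\in\mathcal P$.
> 4. Return the fitted local vote at radius $r=L/(2\eta^2)=\gamma^2T^2/(8L)$.

The algorithm needs neither $\mathcal B$ nor $d$. Apart from the calls, it uses $Tm$ hypothesis evaluations and $O(Tm^2)$ arithmetic operations.

**Lemma 3.** *Let $T\ge4L/\gamma$. With probability at least $1-\delta/4$, every $(i,j)\in\mathcal P$ satisfies*

$$
\eta\big(s(x_i)-s(x_j)\big)+\eta^2\operatorname{dist}(x_i,x_j)\ge L.\tag{5}
$$

**Proof.** Since $\eta\le1/2$, all weights are positive. Let $Z_t=\sum_{\mathcal P}w_t(i,j)$, so $Z_0\le m^2/4$. By the definition of $p_t$,

$$
\operatorname{corr}_{p_t}(h_t)=\frac1{Z_{t-1}}\sum_{(i,j)\in\mathcal P}w_{t-1}(i,j)\Delta_t(i,j).
$$

Thus $Z_t=Z_{t-1}(1-\eta\operatorname{corr}_{p_t}(h_t))$, and

$$
\mathbb E[Z_T]\le\frac{m^2}4e^{-\eta\gamma T}=\frac\delta4e^{-L}.
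$$

By Markov's inequality, $Z_T\le e^{-L}$ with probability at least $1-\delta/4$. On this event, the inequality $1-u\ge e^{-u-u^2}$ for $|u|\le1/2$ gives

$$
e^{-L}\ge w_T(i,j)\ge\exp\Big(-\eta\sum_t\Delta_t(i,j)-\eta^2\sum_t\Delta_t(i,j)^2\Big)
$$

for every pair. Taking logarithms and using (4) proves (5). ∎

**Theorem 2.** *Let $m\ge2$ and $T\ge4L/\gamma$. On every $\gamma$-task with a $d$-simple class, with probability at least $1-\delta$, the output of Algorithm 1 satisfies (3) with*

$$
K=\min\left\{m,\ \left\lceil A_d\left(\frac{8L}{\gamma^2T}\right)^d\right\rceil\right\}.
$$

*In particular, for $T\ge8\ln(2m)/\gamma$,*

$$
\mathcal E_d(m,T,\gamma)=O_d\left(\frac{\ln m}m\left[\left(\frac{\ln m}{\gamma^2T}\right)^d+\gamma^{-2d/(d+1)}\ln m\right]\right).\tag{6}
$$

**Proof.** If $\operatorname{dist}(x_i,x_j)<2r=L/\eta^2$, then (5) forces $s(x_i)>s(x_j)$. So $\mathbf h$ is $r$-separating. Since $r\ge2L\ge2$, Theorem 1 applies and proves the first claim.

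For (6), take $\delta=1/4$ and run $\min\{T,T_0\}$ rounds, where $T_0=\lceil4L\gamma^{-2d/(d+1)}\rceil\ge4L/\gamma$. The bound follows from $V=O_d(1)$ and $(L/(\gamma^2T_0))^d\le\gamma^{-2d/(d+1)}$. ∎

### 4.2 The intuition behind the pair weights

Inequality (5) offers two ways to resolve a pair. Either the score orders it correctly, or the hypotheses disagree on it so often that its endpoints fall into different cells. Fluctuating margins, which slow down an ordinary vote, thus count as progress.

The step size sets the exchange rate. The algorithm makes $2L/(\eta\gamma)$ calls and creates $O_d(1+(\eta/\gamma)^d)$ cells. For $\eta<\gamma/4$, there is one cell and the output is an ordinary thresholded vote. For constant $\eta$, there are $\tilde O(1/\gamma)$ calls and $O_d(\gamma^{-d})$ cells, as in Graph Separation Boosting.

## 5 Lower Bounds

In this section, we show that this exchange rate is optimal up to logarithmic factors. We write

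$$
\ell=\ln(1/\gamma),\qquad\psi(n)=\min\left\{\frac18,\frac n{32m}\right\}.
$$

### 5.1 Random tasks

A *template of density $\rho$* is a matrix $P\in[0,1/2]^{n\times N}$ in which every row and every column has average $\rho$. Given a template and a bias $\beta\in(0,1]$, we construct a random instance on $\mathcal X=\{0,1,\dots,n\}$.

- The target has $f(0)=-1$ and independent uniform signs $f(1),\dots,f(n)$.
- The class is $\mathcal B=\{b_0,b_1,\dots,b_N\}$, where $b_0\equiv+1$ and $b_j(0)=-1$ for $j\ge1$. Given $f$, the remaining values are independent, with
$$\Pr[b_j(x)=+1\mid f]=P_{xj}\,(1+\beta f(x)).$$
- The distribution puts mass $\mu/n$ on each $x\in[n]$ and mass $1-\mu$ on $0$, where $\mu=\min\{1,n/(4m)\}$. The labels are given by $f$.
- The weak learner returns a member of $\mathcal B$ of maximum correlation.

**Lemma 4.** *Suppose that $n\ge300$, $\beta^2\rho T\le1/128$ and $T\ln(N+1)\le n/128$. Then every $(m,T)$-booster has error above $\psi(n)$ with probability at least $0.99$ over the instance, the sample and its own coins.*

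**Proof.** Condition on the booster's coins and on $x_1,\dots,x_m$, which are independent of $f$ and $\mathcal B$. Let $R\subseteq[n]$ be the set of unsampled points. The expected number of draws in $[n]$ is at most $n/4$. By the Chernoff bound, $|R|\ge n/2$ except with probability $e^{-n/12}$, and we assume this from now on.

The output is a function of the training labels and the sequence of answers. Pad this sequence to length $T$ with $b_0$, and extend the function arbitrarily to sequences that cannot occur. For a fixed $J=(j_1,\dots,j_T)\in\{0,\dots,N\}^T$, let $E_J$ be the event that the output on answers $b_{j_1},\dots,b_{j_T}$ errs on at most $n/8$ points of $R$.

Let $\Pr_0$ denote the construction with $\beta=0$. Under $\Pr_0$, the labels on $R$ are independent of the training labels and of these answers. The number of mistakes on $R$ is then $\operatorname{Binomial}(|R|,1/2)$. Since $n/8\le|R|/4$, Hoeffding's inequality gives

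$$
\Pr\nolimits_0[E_J]\le e^{-|R|/8}\le e^{-n/16}.\tag{7}
$$

Let $\Lambda$ be the likelihood ratio of $(f,b_{j_1},\dots,b_{j_T})$ under the true construction relative to $\Pr_0$. Given $f$, it is a product of independent factors, one for each entry in at most $T$ distinct columns. The factor for entry $(x,j)$ has second moment

$$
1+\frac{\beta^2P_{xj}}{1-P_{xj}}\le\exp(2\beta^2P_{xj}).
$$

Each column sums to $\rho n$, so $\mathbb E_0[\Lambda^2]\le\exp(2\beta^2\rho nT)\le e^{n/64}$. By Cauchy–Schwarz,

$$
\Pr[E_J]\le\sqrt{\mathbb E_0[\Lambda^2]\,\Pr\nolimits_0[E_J]}\le e^{-3n/128}.
$$

There are $(N+1)^T\le e^{n/128}$ sequences $J$, so with probability at least $1-e^{-n/64}$ no $E_J$ occurs. The actual answers form one of these sequences. The booster therefore errs on more than $n/8$ points of mass $\mu/n$ each, and its error exceeds $\mu/8=\psi(n)$. Finally, $e^{-n/12}+e^{-n/64}\le0.01$. ∎

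Although any $T$ hypotheses reveal little, the whole class can still represent the target with a margin. Let $Y_x=|\{j\ge1:b_j(x)=+1\}|$ and

$$
F(x)=\frac1{2N}\sum_{j=1}^Nb_j(x)+\Big(\frac12-\rho\Big)b_0(x)=\frac{Y_x}N-\rho.
$$

The coefficients are nonnegative and sum to at most one. Hence the instance is a $\gamma$-task whenever $f(x)F(x)\ge\gamma$ for all $x$.

**Lemma 5.** *Let $T\ge1/(256\gamma)$, $Q=1/(1024\gamma^2T)$ and $q\in(Q/2,Q]$. Let $P$ be a template of density $1/(2q)$ with*

$$
N\ge5120\,T\ln(100n),\qquad n\ge128\,T\ln(N+1),\tag{8}
$$

*and set $\beta=4\gamma q$. If the random class $\mathcal B$ lies in a given family with probability at least $0.9$, then the optimal error of that family is at least $\psi(n)$.*

**Proof.** We have $\beta\le1/(256\gamma T)\le1$ and $\beta^2\rho T=8\gamma^2qT\le1/128$. Condition (8) implies $n\ge300$, so Lemma 4 applies.

Next, $f(0)F(0)=\rho\ge\beta\rho=2\gamma$. For $x\in[n]$, conditionally on $f$, the mean of $f(x)F(x)$ is $2\gamma$ and the variance of $Y_x$ is at most $2\rho N$. Bernstein's inequality and the bound $\rho/\gamma^2\le1024\,T$ give

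$$
\Pr[f(x)F(x)<\gamma]\le\exp\left(-\frac{\gamma^2N}{4\rho+2\gamma/3}\right)\le\exp\left(-\frac{\gamma^2N}{5\rho}\right)\le\frac1{100n}.
$$

Fix any booster. With probability at least $0.88$, the instance is a $\gamma$-task, its class lies in the family, and the booster's error exceeds $\psi(n)$. By averaging, there is one such task on which the error exceeds $\psi(n)$ with probability at least $0.88$. ∎

### 5.2 Simple classes

**Theorem 3.** *For every $d\ge2$ there is $c_d>0$ such that the following hold for all sufficiently small $\gamma$ and all $m,T\ge1$.*

*(a) If $T\le1/(256\gamma)$, then $\mathcal E_d(m,T,\gamma)\ge1/8$.*

*(b) If $1/(256\gamma)\le T\le c_d(\gamma^{-2d}/\ell)^{1/(d+1)}$, then $\mathcal E_d(m,T,\gamma)\ge\psi\big((2048\gamma^2T)^{-d}\big)$.*

*(c) For every $T$, $\mathcal E_d(m,T,\gamma)\ge\psi\big(c_d\gamma^{-2d/(d+1)}\big)$.*

**Proof.** (a) Let $N=\lfloor1/(2\gamma)\rfloor\ge1/(4\gamma)$, and let $n\ge4m$ be a sufficiently large multiple of $N$. Take $\beta=1$ and $P_{xj}=\frac12\mathbf 1[x\equiv j\bmod N]$, so that $\rho=1/(2N)$.

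Then $f(x)F(x)=1/(2N)\ge\gamma$ for every $x$. The positive sets of $b_1,\dots,b_N$ are disjoint, so $\pi^*(k)\le k+1$ and the class is $d$-simple. Since $\beta^2\rho T\le1/128$, Lemma 4 and averaging prove the claim.

(b) We use the norm graphs of Kollár, Rónyai and Szabó.

**Lemma 6** ([13]). *Let $q$ be a prime power, and let $\operatorname{Nm}(z)=z^{1+q+\dots+q^{d-1}}$ on $\mathbb F_{q^d}$. For any distinct $a_1,\dots,a_d\in\mathbb F_{q^d}$, at most $d!$ elements $z$ satisfy $\operatorname{Nm}(z+a_i)=1$ for all $i$.*

Let $q$ be the power of two in $(Q/2,Q]$. In the stated range, $q\to\infty$ as $\gamma\to0$. Take $n=N=q^d$, and identify the rows and the columns with $\mathbb F_{q^d}$. Exactly $D=(q^d-1)/(q-1)\ge q^{d-1}$ field elements have norm one. Hence

$$
P_{xj}=\frac{q^{d-1}}{2D}\,\mathbf 1[\operatorname{Nm}(x+j)=1]
$$

is a template of density $1/(2q)$.

Every class drawn from this template is $d$-simple. To see this, consider $k\ge2$ hypotheses, and discard $b_0$ and repetitions, which create no new patterns. By Lemma 6, at most $d!\binom kd\le k^d$ points are positive under $d$ or more of the remaining hypotheses. The other points produce at most $\sum_{i<d}\binom ki\le k^d$ patterns. The case $k=1$ is trivial.

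It remains to check (8). Since $q\le1/(4\gamma)$, we have $\ln(100n)\le2d\ell$ for small $\gamma$. If $c_d$ is small enough, the upper limit on $T$ gives

$$
n=N\ge(2048\gamma^2T)^{-d}\ge10240\,d\,T\ell.
$$

This implies both inequalities in (8), and Lemma 5 proves the claim.

(c) This part combines a result of [1] with the standard argument of [7]. Alon et al. prove that $\mathbb R^d$ contains a set of $n+1=\Omega_d(\gamma^{-2d/(d+1)})$ points on which every labeling is $\gamma$-realizable by halfspaces. Any $k$ halfspaces produce at most $\sum_{i\le d}\binom ki$ patterns, so this class is $d$-simple.

On these points, use the random target and the distribution of Section 5.1, with a fixed correlation maximizer over halfspaces as the weak learner. Its answers depend only on the queries, so the output is independent of the unsampled labels. The computation in (7) shows that the error exceeds $\psi(n)$ with probability at least $0.99$. Averaging over the target completes the proof. ∎

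**Corollary 1.** *For fixed $d\ge2$ and sufficiently small $\gamma$, the bounds (1) and (2) hold.*

**Proof.** The upper bound in (1) is (6). In the range of Theorem 3(b), parts (b) and (c) give the lower bound. For larger $T$, we have $(\gamma^2T)^{-d}=O_d(\ell\,\gamma^{-2d/(d+1)})$, so part (c) suffices.

For (2), let $\gamma^{-2d/(d+1)}\ell^2\le m\le\gamma^{-d}$. Suppose first that $T\le\gamma^{-2}m^{-1/d}/4096$. Then $T\le\gamma^{-2d/(d+1)}\ell^{-2/d}$, so part (a) or part (b) applies for small $\gamma$. Since $(2048\gamma^2T)^{-d}\ge4m$, the optimal error is at least $1/8$ in either case.

Conversely, apply Theorem 2 with $\delta=1/4$ and $T=\lceil aL\gamma^{-2}m^{-1/d}\rceil$, where $a\ge4$. The condition $T\ge4L/\gamma$ holds because $m\le\gamma^{-d}$. We have $K/m\le A_d(8/a)^d+1/m$, so the first term of (3) is below $1/20$ when $a=a(d)$ is large and $\gamma$ is small. The other terms are $O_d(\ell^2\gamma^{-2}m^{-1-1/d})=O_d(\ell^{-2/d})$, which tends to zero. ∎

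**Remark 2.** Lemma 4 does not use how the answers are selected. Parts (a) and (b) therefore hold even if the booster knows the marginal distribution on $\mathcal X$ and a teacher who knows the target chooses the $T$ members of $\mathcal B$.

### 5.3 Classes of bounded VC dimension

Two other templates give lower bounds in terms of the dual VC dimension and the VC dimension.

**Theorem 4.** *(a) Fix $d\ge2$. There is $c'_d>0$ such that, for sufficiently small $\gamma$ and $1/(256\gamma)\le T\le c'_d(\gamma^{-4}/\ell)^{1/3}$, the classes with $d^*\le d$ and $V\le2+\log_2d$ have optimal error at least $\psi\big((2048\gamma^2T)^{-d}\big)$.*

*(b) Fix $\kappa\in(0,1)$ and an integer $V\ge8/\kappa$. For sufficiently small $\gamma$ and $T=\lceil\gamma^{-2+\kappa}\rceil$, the classes of VC dimension at most $V$ have optimal error at least $\psi\big(\gamma^{-\kappa2^{V-1}}\big)$. With $m=\lceil\gamma^{-\kappa2^{V+1}}\rceil$ examples, their optimal error tends to zero as $\gamma\to0$.*

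**Proof.** (a) Let $q$ be the power of two in $(Q/2,Q]$. Index the rows by the $n=q^d$ polynomials over $\mathbb F_q$ of degree less than $d$, and the columns by the $N=q^2$ points of $\mathbb F_q^2$. Put $P_{xj}=1/2$ if the graph of $x$ passes through $j$, and $P_{xj}=0$ otherwise. This template has density $1/(2q)$. For small $c'_d$,

$$
n\ge N\ge(2048\gamma^2T)^{-2}\ge10240\,d\,T\ell,
$$

so (8) holds as before.

Two distinct polynomials agree at no more than $d-1$ arguments. Thus, for any two instances, at most $d-1$ of $b_1,\dots,b_N$ are positive on both. If $d+1$ hypotheses produced all sign patterns, none would be $b_0$, and two distinct instances would be positive under the first $d$ of them. This is impossible, so $d^*\le d$.

If $k\ge2$ instances are shattered, then at least $2^{k-2}$ hypotheses are positive on the first two. Counting $b_0$, there are at most $d$ such hypotheses, so $k\le2+\log_2d$. Lemma 5 now applies.

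(b) Take $q=Q=\Theta(\gamma^{-\kappa})$ and the constant template $P_{xj}=1/(2q)$, with

$$
n=\lceil\gamma^{-\kappa2^{V-1}}\rceil,\qquad N=\lfloor\gamma^{-2}\rfloor.
$$

Since $\kappa2^{V-1}\ge8$, condition (8) holds for small $\gamma$.

Put $k=V+1$ and $M=2^V-1$. A shattered set of $k$ points cannot contain the point $0$, on which only $b_0$ is positive. Its $2M$ nonconstant patterns must be realized by $2M$ distinct columns, and these patterns contain $kM$ positive entries in total. Given $f$, the entries are independent, and each is positive with probability at most $1/q$. The probability that some $k$ points are shattered is therefore at most

$$
n^kN^{2M}q^{-kM}=O(\gamma^{\alpha}),\qquad\text{where }\alpha=\kappa k(2^{V-1}-1)-4(2^V-1).
$$

Because $\kappa k\ge8+\kappa$, we have $\alpha\ge\kappa(2^{V-1}-1)-4\ge\kappa V-4>0$. So the VC dimension is at most $V$ with probability tending to one, and Lemma 5 gives the lower bound.

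For the upper bound, every class of VC dimension at most $V$ is $d$-simple with $d=2^{V+1}-1$. Up to logarithmic factors, (6) is at most $(\gamma^{-\kappa d}+\gamma^{-2})/m=O(\gamma^\kappa)$, which tends to zero. ∎

**Remark 3.** With $T=\tilde O(1/\gamma)$, part (a) shows that error $\epsilon<1/8$ requires $\tilde\Omega(\gamma^{-d^*}/\epsilon)$ examples. No choice of aggregation rule in Graph Separation Boosting can lower this exponent for all base classes.

## 6 Conclusion

Simple base classes allow boosting with far fewer than $1/\gamma^2$ calls, but the saving is paid for in examples. Between the two extreme regimes, the optimal tradeoff at constant error is $mT^d=\tilde\Theta(\gamma^{-2d})$, and one polynomial-time algorithm attains the whole curve by varying its step size. In terms of the VC dimension, any polynomial saving in calls has a doubly exponential cost. Our bounds leave a logarithmic gap in (2) and a factor of four in the exponent of Theorem 4(b).
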